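# A Sharp Sard Theorem for Images with a Common Total Variation Subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Color Bregman TV models a multichannel image by requiring that its channels have a common subgradient $p$ of the total variation. We ask which colors such an image can contain, and answer the question for the isotropic total variation on a cube in $\mathbb R^n$, $n\ge2$. If $p$ is integrable, the color histogram is carried by a set of Hausdorff dimension at most $(n+1)/2$. For planar images this is $3/2$, regardless of the number of channels. If $p$ has $s\in(0,1)$ derivatives in $L^1$, the bound drops to $1+(n-1)(1-s)/2$. All these values are attained with $n$ channels. If $p$ has bounded variation, the domain splits, up to a null set, into countably many measurable pieces on which every channel is a monotone function of the gray value. The upper bounds follow from one inequality, which estimates the number of colors needed to approximate a $BV$ image in terms of the Bregman distances of its channels.

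**AMS:** 49Q20, 26B30, 28A78, 68U10

## 1 Introduction

A variational method for a multichannel image $u=(u_1,\dots,u_M)$ has to specify what the channels have in common. Moeller, Brinkmann, Burger and Seybold [12] proposed the condition

$$p\in\partial J(u_1)\cap\dots\cap\partial J(u_M), \tag{1}$$

where $J$ is the total variation, and designed a coupled Bregman iteration that promotes it. The approach was later carried over to PET-MR imaging [14]. Condition (1) is attractive because it aligns edges and is unaffected by separate contrast changes of the channels. It appears to say nothing about how their values are related.

We examine whether this is so. The values are recorded by the *color histogram*

$$\mu_u(Z)=|\{x: u(x)\in Z\}|,\qquad Z\subset\mathbb R^M,$$

and our question is: *how large can the histogram of an image satisfying (1) be?*

If all channels are monotone functions of one scalar image, they inherit its subgradients [12, Lemma 3.2], and $\mu_u$ lives on a curve. At the other extreme, (1) allows histograms of dimension $n$ if $p$ is just an element of $BV^*$ (Example 1 below). The subgradients in Bregman iterations and source conditions, however, are functions of the form $K^*q$. For functions $p$ on a cube and isotropic $J$, we obtain the following answer.

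| Common subgradient | Upper bound for the dimension of $\mu_u$ | $n=2$ |
|---|---|---|
| $p\in L^1$ | $(n+1)/2$ | $3/2$ |
| $p\in H^s$ or $C^{0,s}$, $0<s<1$ | $1+(n-1)(1-s)/2$ | $(3-s)/2$ |
| $p\in BV$ | $1$ (countably many monotone curves) | $1$ |

For $M\ge n$, the first bound is attained with a bounded $p$ and the second with $p\in C^{0,s}$. The third row is a piecewise converse of [12, Lemma 3.2], and the second shows that this converse fails for every Hölder exponent below one.

The closest earlier work concerns the set of functions with a given subgradient. De Castro, Duval and Petit [7] describe it in the plane for $p\in C^1$, an assumption that does not cover denoising. Level lines then solve an ordinary differential equation with unique solutions, so they cannot branch. For rough $p$, the regularity of individual level sets and of the calibrating field is studied in [5, 6]. Our problem is to quantify how much the level sets can branch. We are not aware of an earlier dimension bound of this kind.

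The question also has an empirical side. Caselles, Coll and Morel [4] tested the hypothesis that color channels have the level lines of the gray value, while Buades, Lisani and Morel [3] found that natural color histograms are essentially two-dimensional. By our result, an exactly two-dimensional histogram of a planar image is incompatible with (1) for integrable $p$.

The proof uses two known tools: Kruzhkov's doubling of variables [10] and Serre's determinant inequality [15]. The latter takes the role of a Michael–Simon inequality [11]. A related use of determinant estimates appears in [8].

Section 2 explains the exponent heuristically, and Section 3 collects basic facts. Section 4 proves the main inequality. Section 5 derives the bounds in the table and applies them to the iterations of [12]. Section 6 proves optimality, and Section 7 lists open questions.

We use the following notation.

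- $\Omega=(0,1)^n$ with $n\ge2$, and $J(v)=|Dv|(\Omega)$ with the Euclidean norm. Standard facts on $BV$ are taken from [2].
- A Borel set *carries* a measure if its complement has measure zero. Balls in $\mathbb R^M$ are closed and refer to the maximum norm.
- $d_s=1+(n-1)(1-s)/2$, so $d_0=(n+1)/2$ and $d_1=1$.

## 2 The Exponent 3/2 in a Nutshell

This section is heuristic and is not used in the proofs. Let $n=2$ and quantize each channel with step $\delta$. The level lines have total length about $1/\delta$. They cut $\Omega$ into cells of constant quantized color, whose typical thickness is $\delta$.

Under (1), all level lines have the same normal field and the curvature $p$. They can therefore meet only tangentially, and a cell looks like a thin lens. If $p\in C^{0,s}$, the curvatures of its two sides differ by at most $\delta^s$. To close up, the lens needs a length $\ell$ with $\ell^2\delta^s\gtrsim\delta$. Its area is then at least $\delta^{(3-s)/2}$, which leaves room for about $\delta^{-(3-s)/2}$ colors.

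For $p\in L^1$ the level sets need not be regular, and the cells need not resemble lenses. Our proof therefore estimates all cells simultaneously and uses only that they have finite perimeter.

## 3 Images with a Common Subgradient

### 3.1 Integrable Subgradients

Let $\mathcal P$ be the set of $p\in L^1(\Omega)$ with $\langle p,v\rangle\le J(v)$ for all bounded $v\in BV(\Omega)$. Such a $p$ has mean zero. For $v\in BV(\Omega)$ with $pv\in L^1$, the Bregman distance is

$$D^p(v)=J(v)-\langle p,v\rangle=\int_{\mathbb R}D^p(1_{\{v>t\}})\,dt\ \ge0, \tag{2}$$

where the second equality is the coarea formula. We call $p\in\mathcal P$ a *common subgradient* of $u\in BV(\Omega)^M$ if $pu_i\in L^1$ and $D^p(u_i)=0$ for all $i$. This includes (1) in $L^2(\Omega)$. By the coarea formula, truncating a channel increases neither $J$ nor $D^p$.

To measure smoothness, extend $p$ by even reflection to the torus $\mathbb T=\mathbb R^n/2\mathbb Z^n$ and set

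$$\omega(r)=\sup_{|h|\le r}\|p(\cdot+h)-p\|_{L^1(\mathbb T)}.$$

Then $\omega(\lambda r)\le(1+\lambda)\omega(r)$, and $\omega(r)\to0$ as $r\to0$. Moreover, $\omega(r)=O(r^s)$ for $p\in H^s(\Omega)$ or $p\in C^{0,s}(\overline\Omega)$ with $0<s\le1$, and $\omega(r)=O(r)$ for $p\in BV(\Omega)$.

The following closure properties are standard.

**Lemma 3.1.** *Let $p\in\mathcal P$. The set $\mathcal C_p$ of bounded $v\in BV(\Omega)$ with $D^p(v)=0$ is a convex cone containing the constants. It is closed under maxima, minima, bounded a.e. convergence, and composition with nondecreasing functions $\phi:\mathbb R\to\mathbb R$.*

*Proof.* The functional $D^p$ is nonnegative and sublinear. Maxima and minima are covered by $J(v\vee w)+J(v\wedge w)\le J(v)+J(w)$, and limits by lower semicontinuity.

If $v\in\mathcal C_p$, then (2) gives $1_{\{v>t\}}\in\mathcal C_p$ for almost every $t$. By taking limits, the same holds for all sets $\{v>t\}$ and $\{v\ge t\}$. Their perimeters are at most $\|p\|_1$, and every superlevel set of $\phi(v)$ is among them. The coarea formula gives $\phi(v)\in\mathcal C_p$. ∎

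### 3.2 The Role of Integrability and Isotropy

Two examples show that our bounds do not follow from the alignment of edges alone.

**Example 1.** Let $F(\xi)=\sum_{k\ge1}k^{-2}2^{-k}\lfloor2^k\xi\rfloor$ and $u_i(x)=F(x_i)$ for $i=1,\dots,n$. The measures $|Du_i|$ are mutually singular, so $J(\sum u_i)=\sum J(u_i)$. Any subgradient $p\in BV^*$ at $\sum u_i$ therefore satisfies (1). Since $|F(\xi)-F(\xi')|\ge k^{-2}2^{-k}$ whenever $|\xi-\xi'|\ge2^{-k}$, every set carrying $\mu_u$ has dimension $n$.

**Example 2.** Let $\zeta\in C_c^\infty(0,1)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[\frac18,\frac78]$. Let $u_i$ be the coordinate $x_i$ clipped to this interval. For the anisotropic total variation $\sum_j|D_jv|(\Omega)$, the smooth function $-\sum_j\zeta'(x_j)$ is a common subgradient. The histogram again has dimension $n$.

## 4 Counting Colors

### 4.1 Auxiliary Estimates

In this subsection, $p\in\mathcal P$ and $v\in BV(\Omega)^M$ is bounded with integer values. The sets $S=\{v=a\}$, $a\in\mathbb Z^M$, are its *cells*. Put

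$$b=\sum_iD^p(v_i),\qquad R(r)=\frac1r\Big(1+\frac{\omega(r)+b}{r}\Big)^{\frac{n-1}2}.$$

Constants depend only on $n$, $M$ and an upper bound for $\|p\|_1$. Our aim is to show that small cells occupy little volume.

**Proposition 4.1.** *For all $m>0$ and $0<\rho\le1$,*

$$\sum_{|S|\le m}|S|\le C\Big(\rho\sum_iJ(v_i)+\big(mR(\rho)\big)^{1/n}\Big). \tag{3}$$

We make two reductions. First, we reflect $v$ and $p$ evenly and work on $\mathbb T$. This multiplies volumes, total variations and Bregman distances by $2^n$, and preserves the inequality defining $\mathcal P$. By the Hahn–Banach theorem, $p=-\operatorname{div}g$ on $\mathbb T$ for a field with $|g|\le1$.

Second, we may assume that $g$ is smooth. Indeed, mollification increases neither $\|p\|_1$ nor $\omega$, and the corresponding values of $b$ converge.

Let $\varphi_r$ be the periodized Gaussian of covariance $r^2I$, where $0<r\le1$, and put $\kappa=\varphi_r*\varphi_{2r}$. We write $\partial^*S$ for the reduced boundary and $\nu_S$ for the inner normal. The first lemma compares the normal of a cell with the field $g$ at nearby points of that cell.

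**Lemma 4.2.** *We have*

$$\sum_S\int_S\int_{\partial^*S}\kappa(x-y)\big(1-|g(y)\cdot\nu_S(x)|\big)\,d\mathcal H^{n-1}(x)\,dy\le C(\omega(r)+b), \tag{4}$$

$$\sum_S\int_S\int_{\partial^*S}\kappa(x-y)\,d\mathcal H^{n-1}(x)\,dy\le C(r^{-1}+b). \tag{5}$$

*Proof.* Fix a channel $w=v_i$, write $Dw=\nu|Dw|$, and define

$$\Phi_y(x)=\operatorname{sign}(w(x)-w(y))=1_{\{w>w(y)\}}(x)+1_{\{w>w(y)-1\}}(x)-1.$$

By the coarea formula, $D\Phi_y=\nu|D\Phi_y|$ and $|D\Phi_y|\le|Dw|$. Since $\kappa$ has mass one,

$$\iint\kappa(x-y)\big(1-g(x)\cdot\nu(x)\big)\,d|D\Phi_y|(x)\,dy\le\int(1-g\cdot\nu)\,d|Dw|=D^p(w). \tag{6}$$

Integration by parts in $x$ gives

$$\iint\kappa(x-y)\big(g(x)-g(y)\big)\cdot dD\Phi_y(x)\,dy=\iint\Phi_y(x)\Big[\kappa(x-y)p(x)-\nabla\kappa(x-y)\cdot\big(g(x)-g(y)\big)\Big]dx\,dy.$$

The function $\Phi_y(x)$ is antisymmetric in $(x,y)$, while the second term in the bracket is symmetric. Hence the right-hand side equals

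$$\frac12\iint\Phi_y(x)\,\kappa(x-y)\big(p(x)-p(y)\big)\,dx\,dy\le C\omega(r).$$

Adding (6), we obtain

$$\iint\kappa(x-y)\big(1-g(y)\cdot\nu(x)\big)\,d|D\Phi_y|(x)\,dy\le C\omega(r)+D^p(w). \tag{7}$$

Integration by parts also bounds $\iint\kappa(x-y)\,g(x)\cdot dD\Phi_y(x)\,dy$ by $\|p\|_1+C/r$. Together with (6), this yields

$$\iint\kappa(x-y)\,d|D\Phi_y|(x)\,dy\le C/r+D^p(w). \tag{8}$$

Now let $y\in S$. Up to an $\mathcal H^{n-1}$-null set, $\partial^*S$ is covered by the reduced boundaries of the $2M$ sets $\{v_i>v_i(y)\}$ and $\{v_i>v_i(y)-1\}$, and the normals agree up to sign. Summing (7) and (8) over the channels proves the lemma. ∎

The number of cells does not appear in (4). To convert this estimate into information on volumes, we use Serre's inequality [15, Theorem 2.3]. It states that every smooth, compactly supported field $A$ of symmetric positive semidefinite matrices on $\mathbb R^n$ satisfies

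$$\int(\det A)^{\frac1{n-1}}\le c_n\Big(\int|\operatorname{Div}A|\Big)^{\frac n{n-1}},$$

where $\operatorname{Div}$ is the row-wise divergence. Multiplying a periodic field by a cutoff function gives

$$\Big(\int_{\mathbb T}(\det A)^{\frac1{n-1}}\Big)^{\frac{n-1}n}\le C\int_{\mathbb T}\big(|\operatorname{Div}A|+|A|\big). \tag{9}$$

For each cell, set

$$\chi_{S,r}=\varphi_r*1_S,\qquad L_S(r)=r^2\int_{\mathbb T}\chi_{S,r}^{\frac n{n-1}}\,|\nabla\chi_{S,r}|^2.$$

**Lemma 4.3.** *For $0<r\le1$ we have $\sum_SL_S(r)^{\frac{n-1}n}\le CR(r)^{1/n}$.*

*Proof.* Let $\eta=\min\{1,\sqrt{r(r+\omega(r)+b)}\}$. Then $r\le\eta\le1$ and $\eta^{n-1}r^{-n}\le R(r)$. For a cell $S$, abbreviate $\chi=\chi_{S,r}$ and define

$$A_S=\chi\Big(r^2\big(|\nabla\chi|^2I-\nabla\chi\otimes\nabla\chi\big)+\eta I\Big).$$

This matrix has the eigenvalue $\eta\chi$ and $n-1$ further eigenvalues that are at least $r^2\chi|\nabla\chi|^2$. Therefore

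$$\int(\det A_S)^{\frac1{n-1}}\ge\eta^{\frac1{n-1}}L_S(r).$$

Since $|\nabla\chi|^2I-\nabla\chi\otimes\nabla\chi$ annihilates $\nabla\chi$,

$$\operatorname{Div}A_S=\chi B_S+\eta\nabla\chi,\qquad B_S=r^2\big(\nabla^2\chi\,\nabla\chi-\Delta\chi\,\nabla\chi\big).$$

We have $|\nabla\chi|\le C/r$, $|\nabla^2\chi|\le C/r^2$, $\int|\nabla\chi|\le C|S|/r$ and $\int|A_S|\le C|S|$. Applying (9) and summing over the cells gives

$$\eta^{1/n}\sum_SL_S(r)^{\frac{n-1}n}\le C\frac\eta r+C\sum_S\int\chi_{S,r}|B_S|. \tag{10}$$

It remains to bound the last sum by $C\eta/r$. If $\eta=1$, this follows from $|B_S|\le C/r$. So let $\eta<1$, which implies $b<1/r$.

Let $e$ be any unit vector and $Q=I-e\otimes e$. The bilinear expression $X\xi-(\operatorname{tr}X)\xi$ vanishes when $X$ is a multiple of $e\otimes e$ and $\xi$ is a multiple of $e$. For symmetric $X$, it is therefore bounded by $C(|QX||\xi|+|X||Q\xi|)$. Using $\nabla\chi=\varphi_r*D1_S$ and $\varphi_r+r|\nabla\varphi_r|\le C\varphi_{2r}$, we find

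$$|B_S(z)|\le C\int_{\partial^*S}\varphi_{2r}(z-x)\,|Q\nu_S(x)|\,d\mathcal H^{n-1}(x).$$

Given $y\in S$, choose $e$ with $g(y)=|g(y)|e$. Then $|Q\nu_S(x)|^2\le2(1-|g(y)\cdot\nu_S(x)|)$. Multiplying by $\varphi_r(z-y)$ and integrating over $z\in\mathbb T$ and $y\in S$ yields

$$\int\chi|B_S|\le C\int_S\int_{\partial^*S}\kappa(x-y)\big(1-|g(y)\cdot\nu_S(x)|\big)^{1/2}\,d\mathcal H^{n-1}(x)\,dy.$$

By the Cauchy–Schwarz inequality, (4) and (5), the sum over $S$ is at most $C\sqrt{(\omega(r)+b)/r}\le C\eta/r$. ∎

*Proof of Proposition 4.1.* Since $R\ge1$, we may assume that $m$ is smaller than a dimensional constant. Put $q=2+\frac n{n-1}$. The heat equation $\partial_r\chi_{S,r}=r\Delta\chi_{S,r}$ gives

$$|S|-\int\chi_{S,1}^q=q(q-1)\int_0^1L_S(r)\,\frac{dr}r.$$

Because $\chi_{S,1}\le C|S|$, the left-hand side is at least $|S|/2$ when $|S|\le m$. We sum over these cells and split the integral at $\rho$.

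For $r\le\rho$, we use $L_S(r)\le CrJ(1_S)$. We also have $\sum_SJ(1_S)\le2\sum_iJ(v_i)$, since almost every interface point belongs to exactly two cells and some channel jumps there by at least one. This range contributes at most $C\rho\sum_iJ(v_i)$.

For $r\ge\rho$, we have $\omega(r)/r\le2\omega(\rho)/\rho$, and hence $R(r)\le C(\rho/r)R(\rho)$. Since $L_S(r)\le C|S|$, Lemma 4.3 gives

$$\sum_{|S|\le m}L_S(r)\le Cm^{1/n}\sum_SL_S(r)^{\frac{n-1}n}\le C\big(mR(\rho)\big)^{1/n}(\rho/r)^{1/n}.$$

Integration against $dr/r$ completes the proof. ∎

### 4.2 Palette Size and Bregman Distances

Let $\mathcal N(u,\delta,\varepsilon)$ be the least number of balls of radius $\delta$ whose union has $\mu_u$-measure at least $1-\varepsilon$. This is the size of the smallest palette that reproduces $u$ with accuracy $\delta$ outside a set of volume $\varepsilon$. The next theorem does not assume that $p$ is a common subgradient.

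**Theorem 4.4.** *Let $p\in\mathcal P$ and $u\in BV(\Omega)^M$ with $pu_i\in L^1$, and put $D=\sum_iD^p(u_i)$. For all $\delta,\varepsilon\in(0,1]$,*

$$\mathcal N(u,\delta,\varepsilon)\le\frac{C}{\varepsilon^{2n}\,\delta}\Big(1+\frac{\omega(\delta)}\delta+\frac D{\delta^2}\Big)^{\frac{n-1}2}. \tag{11}$$

*The constant depends only on $n$, $M$, and upper bounds for $\|p\|_1$ and $\sum_iJ(u_i)$.*

*Proof.* After a truncation that changes $u$ on a set of volume at most $\varepsilon/2$, we may assume that $u$ is bounded. Let $v_i=\lfloor u_i/\delta+\theta_i\rfloor$. By the coarea formula, the means of $J(v_i)$ and $D^p(v_i)$ over $\theta_i\in(0,1)$ are $J(u_i)/\delta$ and $D^p(u_i)/\delta$. Choose $\theta_i$ such that both quantities are at most three times their means.

Apply Proposition 4.1 with $\rho=c\varepsilon\delta$ and $m=c\varepsilon^n/R(\rho)$. For small $c$, the cells with $|S|\le m$ have total volume at most $\varepsilon/2$. There are at most $1/m$ other cells, and $u$ maps each of them into a ball of radius $\delta$. Since $b\le3D/\delta$,

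$$R(\rho)\le C\varepsilon^{-\frac{n+1}2}\delta^{-1}\Big(1+\frac{\omega(\delta)}\delta+\frac D{\delta^2}\Big)^{\frac{n-1}2}.$$

As $n+\frac{n+1}2\le2n$, this proves (11). ∎

For $D$ of order one, (11) gives the trivial order $\delta^{-n}$. Small Bregman distances reduce the palette until the smoothness of $p$ becomes the limiting factor.

## 5 Structure of the Color Histogram

### 5.1 Rough Subgradients

Setting $D=0$ gives a statement of Sard type: after a null set is removed from the domain, the range of the image is small.

**Theorem 5.1.** *Let $u\in BV(\Omega)^M$ have a common subgradient $p\in\mathcal P$.*

1. *The histogram $\mu_u$ is carried by a set $Z$ with $\mathcal H^{(n+1)/2}(Z)=0$.*
2. *If $\omega(r)=O(r^s)$ for some $s\in[0,1]$, then $\mu_u$ is carried by a set of Hausdorff and packing dimension at most $d_s$.*

*Proof.* Given $\delta_k\to0$, let $Z_k$ be a union of $\mathcal N_k=\mathcal N(u,\delta_k,k^{-2})$ balls of radius $\delta_k$ with $\mu_u(Z_k)\ge1-k^{-2}$. By the Borel–Cantelli lemma, $Z=\bigcup_l\bigcap_{k\ge l}Z_k$ carries $\mu_u$.

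For the first claim, (11) gives

$$\mathcal N_k\,\delta_k^{(n+1)/2}\le Ck^{4n}\big(\delta_k+\omega(\delta_k)\big)^{(n-1)/2}.$$

Choose $\delta_k$ so that the right-hand side tends to zero. Then each set $\bigcap_{k\ge l}Z_k$ is $\mathcal H^{(n+1)/2}$-null.

For the second claim, take $\delta_k=2^{-k}$. Then $\mathcal N_k\le Ck^{4n}2^{kd_s}$, so each of these intersections has upper box dimension at most $d_s$. ∎

### 5.2 Subgradients of Bounded Variation

A set of dimension one need not be covered by countably many curves. To obtain curves, we use that (11) holds uniformly over all images built from $u$ by the operations of Lemma 3.1, provided their size and number of channels stay bounded. A *chain* is a subset of $\mathbb R^M$ that is totally ordered by the componentwise order.

**Theorem 5.2.** *Let $u\in BV(\Omega)^M$ have a common subgradient $p\in\mathcal P\cap BV(\Omega)$. Then, up to a null set, $\Omega$ is the disjoint union of countably many measurable sets $\Omega_j$ such that*

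$$u_i=\phi_{ij}(u_1+\dots+u_M)\quad\text{on }\Omega_j,\qquad i=1,\dots,M,$$

*with nondecreasing 1-Lipschitz functions $\phi_{ij}:\mathbb R\to\mathbb R$.*

*Proof.* On a compact chain, each coordinate is a nondecreasing 1-Lipschitz function of the sum of the coordinates, and this function extends to $\mathbb R$. It thus suffices to show that countably many compact chains carry $\mu_u$. By truncation we may assume that $u$ is bounded.

Choose a countable union $Z$ of compact chains with maximal $\mu_u$-measure. Let $\mu_0$ be the restriction of $\mu_u$ to the complement of $Z$, and let $\Omega'=\{u\notin Z\}$. Then $\mu_0$ vanishes on every compact chain, and in particular it has no atoms. Suppose that $|\Omega'|>0$, and fix $\tau>0$.

*Step 1: a grid whose chains have small mass.* There is $h>0$ such that the cubes $Q_a=ha+[0,h)^M$ satisfy

$$\sum_{a\in\mathcal A}\mu_0(Q_a)\le\tau\quad\text{for every chain }\mathcal A\subset\mathbb Z^M. \tag{12}$$

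Otherwise, take violating chains for $h\to0$ and discard the cubes of mass zero. A subsequence of the sets $h\mathcal A$ converges in the Hausdorff distance to a compact chain. Every neighborhood of this chain has mass at least $\tau$, which is impossible.

*Step 2: an auxiliary channel.* Since $\mu_0$ has no atoms, Fubini's theorem provides $\theta\in(0,\infty)^M$ with

$$(\mu_0\otimes\mu_0)\{(z,z'):\theta\cdot z=\theta\cdot z'\}=0.$$

The nondecreasing functions $F_a(t)=\mu_0(Q_a\cap\{\theta\cdot z\le t\})$ are then continuous.

Let $\mathcal I$ be the finite set of indices with $\mu_u(Q_a)>0$. For $a\in\mathcal I$, let $m_a$ be the largest value of the sum in (12) over chains, possibly empty, in $\{a'\in\mathcal I:a'\le a,\ a'\ne a\}$. Then $m_a+\mu_0(Q_a)\le\tau$. Also $m_{a'}+\mu_0(Q_{a'})\le m_a$ whenever $a'\le a$ and $a'\ne a$. Define

$$w_0=\max_{a\in\mathcal I}\ \min\Big\{1_{\{u\ge ha\}},\ \frac{m_a+F_a(\theta\cdot u)}\tau\Big\}.$$

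This function has values in $[0,1]$ and belongs to $\mathcal C_p$ by Lemma 3.1. On $\{u\in Q_a\}$ it equals $(m_a+F_a(\theta\cdot u))/\tau$.

The map $z\mapsto F_a(\theta\cdot z)$ pushes $\mu_0|_{Q_a}$ forward to Lebesgue measure on $[0,\mu_0(Q_a)]$. Consequently, for all $t\in\mathbb R$ and $\delta>0$,

$$|\Omega'\cap\{u\in Q_a\}\cap\{|w_0-t|\le\delta\}|\le2\tau\delta. \tag{13}$$

*Step 3: counting colors.* Put $w_i=\gamma\lfloor u_i/h\rfloor$ for $i=1,\dots,M$, with $\gamma>0$ so small that $|w_i|\le1$. All channels of $w=(w_0,\dots,w_M)$ lie in $\mathcal C_p$, so $J(w_i)=\langle p,w_i\rangle\le\|p\|_1$. Since $\omega(\delta)=O(\delta)$, Theorem 4.4 gives

$$\mathcal N(w,\delta,|\Omega'|/2)\le C/\delta,$$

with $C$ independent of $\tau$ and $\delta$.

For $\delta<\gamma/2$, the preimage under $w$ of a ball of radius $\delta$ lies in a single set $\{u\in Q_a\}$. By (13), it meets $\Omega'$ in volume at most $2\tau\delta$. Hence $|\Omega'|/2\le2C\tau$. Since $\tau$ was arbitrary, this is a contradiction. ∎

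### 5.3 Stationary Solutions and Iterates

Consider $J$ on $L^2(\Omega)$, bounded operators $K_i$ from $L^2(\Omega)$ to a Hilbert space, and a matrix $W$ with positive entries and row sums one. The color Bregman iteration of [12] is

$$p^{k+1}=Wp^k-\lambda K^*(Ku^{k+1}-f),\qquad p_i^{k+1}\in\partial J(u_i^{k+1}). \tag{14}$$

A second scheme in [12] uses infimal convolutions of Bregman distances to allow edges of opposite sign. This additional freedom does not increase the dimension bounds for exact solutions.

**Corollary 5.3.** *Let $n=2$, and let $(u,p)$ be a stationary solution of either scheme with $K^*(Ku-f)=0$. Then $\mu_u$ is carried by an $\mathcal H^{3/2}$-null set. If $p_1\in H^s(\Omega)$ with $0<s<1$, it is carried by a set of dimension at most $(3-s)/2$. If $p_1\in BV(\Omega)$, it is carried by countably many Lipschitz curves.*

*Proof.* For (14) we have $p=Wp$. All $p_i$ therefore coincide, and Theorems 5.1 and 5.2 apply.

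For the second scheme, [12, Proposition 4.1] provides functions $z_{ij}$, $i\neq j$, with $D^{p_j}(u_i-z_{ij})=D^{p_j}(-z_{ij})=0$. The image with channels $u_1$, $u_i-z_{i1}$ and $-z_{i1}$, $i\ge2$, thus has the common subgradient $p_1$. We recover $u$ from it by a linear map of the color space, and such a map preserves all three conclusions. ∎

Under a source condition $p_1=K_1^*q$, the forward operator determines which case applies. Denoising gives the bound $3/2$. Backprojection for the planar Radon transform maps $L^2$ into $H^{1/2}(\Omega)$ [13, Section II.5], so tomography gives $5/4$. Convolution with a $BV$ kernel maps $L^2$ into $H^1$, so Gaussian or out-of-focus deblurring gives curves.

Theorem 4.4 also applies before stationarity is reached. For equal weights, let $\bar p^k$ be the mean of the $p_i^k$. Pairing (14) with $u^{k+1}$ shows that (11) holds for $u^{k+1}$ and $\bar p^k$ with

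$$D=\lambda\langle f-Ku^{k+1},Ku^{k+1}\rangle.$$

## 6 Optimality of the Exponents

We construct a family of graphs that are pinched together over the gaps of a Cantor set of positive measure. At a pinch, a level set can pass from one graph to another, and different channels will do so differently. Cantor constructions of this type go back to Whitney [16]. Branching curves with bounded second derivatives also occur as characteristics of continuous solutions of balance laws [1].

### 6.1 Pinched Families of Graphs

Fix $s\in[0,1)$, put $\beta=2/(1-s)$, and choose an integer $m\ge3$ with $1-2/m\ge s$. Let $I_1=[\frac18,\frac78]$ and $I_2=[\frac58,\frac{11}8]$. Choose a smooth function $\psi(X,T)\ge0$, 1-periodic in $T$, such that

- $\psi=1$ for $X\notin[\frac15,\frac45]$,
- $\psi=0$ on $\{\frac13\}\times I_1$ and on $\{\frac23\}\times I_2$,
- $\int_0^1\psi(X,T)^m\,dT=1$ for every $X$.

The last condition can be arranged by normalization, because both intervals are shorter than the period. Set $G(X,T)=\int_0^T\psi(X,T')^m\,dT'$.

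For $k\ge1$, let $\ell_k=4^{-k}(k+2)^{-2}$, and let $h_k$ be the largest integer power of two not exceeding $\ell_k^\beta$. Since $\beta\ge2$, the number $h_k/8$ is an integer multiple of $h_{k+1}$. Moreover,

$$h_k^{1-s}\le\ell_k^2,\qquad h_{k'}\ell_{k'}^{-j}\le2h_k\ell_k^{-j}\quad(k'\ge k,\ j=1,2). \tag{15}$$

Assign to generation $k$ the direction $i(k)\in\{1,\dots,n-1\}$ congruent to $k$ modulo $n-1$. Its *candidates* are the intervals $(a,a+\ell_k)$ with $a\in4^{-k}\mathbb Z\cap[0,1)$. A candidate is a *gap* if it is disjoint from all gaps of earlier generations with the same direction. Let $Y$ be the set of points of $(0,1)$ that lie in no candidate. Then

$$|Y|\ge1-\sum_{k\ge1}(k+2)^{-2}>\tfrac12.$$

We write points of $\Omega$ as $(x,y)$ with $x\in(0,1)^{n-1}$. If $x_{i(k)}$ lies in a gap $(a,a+\ell_k)$ of generation $k$, define

$$G_k(x,t)=h_k\,G\Big(\frac{x_{i(k)}-a}{\ell_k},\frac t{h_k}\Big),$$

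and call generation $k$ *active* at $x$. Otherwise put $G_k(x,t)=t$.

These functions are smooth, and $\partial_tG_k=\psi_k^m$, where $\psi_k$ is the correspondingly rescaled $\psi$. Each $G_k(x,\cdot)$ is nondecreasing, fixes the points of $h_k\mathbb Z$, and commutes with translation by $h_k$. Composing in the variable $t$, we set

$$\Gamma=\Gamma^N=G_1\circ\dots\circ G_N.$$

Then $|\Gamma(x,t)-t|\le h_1<1/100$. Below, $\nabla$ denotes differentiation in $x$.

**Lemma 6.1.** *The following estimates hold with constants independent of $N$.*

1. *$|\nabla\Gamma|+|\nabla^2\Gamma|\le C$. If $s>0$, the $s$-Hölder seminorm of $\nabla^2\Gamma(\cdot,t)$ is also at most $C$.*
2. *For $j=1,2$,*
$$|\nabla^j\Gamma(x,t')-\nabla^j\Gamma(x,t)|\le C|\Gamma(x,t')-\Gamma(x,t)|^s,$$
*and the left-hand side vanishes if $\Gamma(x,t')=\Gamma(x,t)$.*

*Proof.* At a given point, at most $n-1$ generations $k_1<\dots<k_q$ are active. All other maps are the identity for nearby $x$.

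Suppose that a function $z(x)$ satisfies $|\nabla^jz|\le Ah_k\ell_k^{-j}$ for $j=1,2$. The chain rule gives

$$|\nabla^j[G_k(x,z(x))]|\le C_Ah_k\ell_k^{-j},\qquad|\nabla^j[\psi_k(x,z(x))]|\le C_A\ell_k^{-j}. \tag{16}$$

By (15), we can apply this successively to the active maps, starting with the finest. There are at most $n-1$ steps, so $\nabla\Gamma$ and $\nabla^2\Gamma$ are uniformly bounded.

For the Hölder estimate, put $\Gamma^0(x,t)=t$ and write

$$\Gamma^k(x,t)-\Gamma^{k-1}(x,t)=\int_t^{G_k(x,t)}\partial_t\Gamma^{k-1}(x,r)\,dr.$$

The integrand is a product of at most $n-1$ factors $\psi_{k'}^m$ with $k'<k$, each composed with at most $n-2$ further maps. All scales involved are coarser than $(\ell_k,h_k)$. By the chain rule, the integrand therefore has uniformly bounded derivatives up to order three in the variables $(x/\ell_k,r/h_k)$. Since $|G_k-t|\le h_k$, it follows that

$$|\nabla^j(\Gamma^k-\Gamma^{k-1})|\le Ch_k\ell_k^{-j},\qquad j=2,3.$$

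By interpolation, the $s$-Hölder seminorm of $\nabla^2(\Gamma^k-\Gamma^{k-1})$ is at most $C\ell_k^{\beta-2-s}$. For $s>0$ we have $\beta>2+s$, so these bounds are summable. This proves the first claim.

For the second claim, let $t'>t$. There is nothing to prove if $q=0$. Otherwise, successive division with remainder gives $t'-t=\sigma_0+\dots+\sigma_q$ with $\sigma_l\ge0$, where $\sigma_l\in h_{k_{l+1}}\mathbb Z$ for $l<q$ and $\sigma_l\le h_{k_l}$ for $l\ge1$. Since $\Gamma$ is monotone in $t$, it suffices to treat each increment

$$\tau(x)=\Gamma(x,t+\sigma_l)-\Gamma(x,t)$$

separately, for arbitrary $t$. For $l=0$, the function $\tau$ is locally constant.

Let $l\ge1$ and $k=k_l$. The active maps finer than $k$ commute with translation by $\sigma_l$. With $z(x)=(G_{k+1}\circ\dots\circ G_N)(x,t)$, we thus have, near the given point,

$$\tau(x)=\int_0^{\sigma_l}\partial_t\Gamma^k(x,z(x)+r)\,dr=\int_0^{\sigma_l}\Psi(x,r)^m\,dr.$$

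Here $\Psi$ is the product of $\psi_{k_1},\dots,\psi_{k_l}$, evaluated at the intermediate values of the composition. By (16), $|\nabla^j\Psi|\le C\ell_k^{-j}$ for $j=0,1,2$. In particular, $\tau\le Ch_k$. Hölder's inequality and (15) give, for $j=1,2$,

$$|\nabla^j\tau|\le\frac C{\ell_k^2}\int_0^{\sigma_l}\Psi^{m-2}\,dr\le\frac{Ch_k}{\ell_k^2}\Big(\frac\tau{h_k}\Big)^{1-2/m}\le\frac{Ch_k^{1-s}}{\ell_k^2}\,\tau^s\le C\tau^s.$$

The second inequality also shows that $\nabla^j\tau=0$ wherever $\tau=0$. ∎

### 6.2 Extremal Images

**Theorem 6.2.** *Let $n\ge2$ and $s\in[0,1)$. There is a bounded $u\in BV(\Omega)^n$ with a common subgradient $p$ such that every Borel set carrying $\mu_u$ has Hausdorff dimension at least $d_s$. Here $p\in L^\infty(\Omega)$ if $s=0$, and $p\in C^{0,s}(\overline\Omega)$ if $s>0$.*

*Proof. Step 1: the subgradient.* Fix $N$. At the point $(x,\Gamma(x,t))$, define

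$$\nu=\frac{(-\nabla\Gamma,1)}{\sqrt{1+|\nabla\Gamma|^2}},\qquad H=\operatorname{div}_x\frac{\nabla\Gamma}{\sqrt{1+|\nabla\Gamma|^2}}.$$

By Lemma 6.1, these values depend only on the point. The map $(x,t)\mapsto(x,\Gamma(x,t))$ is continuous, proper and onto, so $\nu$ and $H$ are continuous functions of $(x,y)$. They are bounded uniformly in $N$. For $s>0$ they are also uniformly $s$-Hölder. To see this, move first along a graph and then vertically, and use the two parts of Lemma 6.1.

Take $\zeta$ as in Example 2 and put

$$g=\zeta(y)\nu,\qquad p^N=\zeta H-\zeta'\nu_n.$$

For $\epsilon>0$, the graphs of $\Gamma(\cdot,t)+\epsilon t$ form a smooth foliation. Its unit normal field $\nu_\epsilon$ and mean curvature $H_\epsilon$ satisfy $-\operatorname{div}\nu_\epsilon=H_\epsilon$, and they converge uniformly on $\overline\Omega$ to $\nu$ and $H$. Near the faces $x_i\in\{0,1\}$, the function $\Gamma$ does not depend on $x_i$. Hence $\zeta\nu_\epsilon$ has zero normal component on $\partial\Omega$. Integrating by parts and letting $\epsilon\to0$, we obtain

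$$\langle p^N,v\rangle=\int_\Omega g\cdot dDv\quad\text{for all bounded }v\in BV(\Omega). \tag{17}$$

In particular, $p^N\in\mathcal P$.

*Step 2: switching between graphs.* For $i<n$ and $t\in[\frac14,\frac34]$, define a step function $\Theta_{i,t}$ on $(0,1)$ as follows. It starts with the value $t$, and it increases by $h_k/4$ once in each gap $(a,a+\ell_k)$ with $i(k)=i$ and $k\le N$. The jump takes place at $a+\ell_k/3$ if the current value lies in $h_k([\frac18,\frac58)+\mathbb Z)$, and at $a+2\ell_k/3$ otherwise.

The values before and after the jump lie in a common interval $h_k(I_1+j)$ in the first case, and $h_k(I_2+j)$ in the second, with $j\in\mathbb Z$. All finer maps fix the endpoints of this interval, so they map it into itself. At the location of the jump, $G_k(x,\cdot)$ collapses the interval to a point. Therefore

$$\gamma_{i,t}(x)=\Gamma(x,\Theta_{i,t}(x_i))$$

is continuous and piecewise smooth, and its graph has normal $\nu$. For $i=n$, put $\gamma_{n,t}=\Gamma(\cdot,t)$.

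The total increase of $\Theta_{i,t}$ is at most $\frac14\sum_k4^k\ell_k^2<1/100$. All these graphs thus lie in the region where $\zeta=1$. By (17), $1_{\{y>\gamma_{i,t}(x)\}}\in\mathcal C_{p^N}$. By convexity, the functions

$$u_i^N(x,y)=\int_{1/4}^{3/4}1_{\{y>\gamma_{i,t}(x)\}}\,dt$$

also belong to $\mathcal C_{p^N}$.

*Step 3: passage to the limit.* The numbers $J(u_i^N)=\langle p^N,u_i^N\rangle$ are bounded. Along a subsequence, $u^N\to u$ in $L^1$ and $p^N\to p$ weakly-$*$ in $L^\infty$, with $p\in C^{0,s}(\overline\Omega)$ if $s>0$. Then $p\in\mathcal P$, and lower semicontinuity gives $J(u_i)\le\langle p,u_i\rangle$. Hence $p$ is a common subgradient of $u$.

No generation is active at points of $Y^{n-1}$. On $E=Y^{n-1}\times(\frac13,\frac23)$ we therefore have, almost everywhere,

$$u_n=y-\tfrac14,\qquad u_n-u_i=F_i(x_i)\quad(i<n), \tag{18}$$

where $F_i(\xi)$ is the sum of the numbers $h_k/4$ over all gaps of direction $i$ to the left of $\xi$.

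*Step 4: the dimension.* Let $i(k)=i$, and let $\xi,\xi'\in Y$ satisfy $|\xi-\xi'|\ge2\cdot4^{-k}$. Some candidate of generation $k$ lies between these points. It is a gap, or it meets an earlier gap of direction $i$. In the latter case, that gap also lies between $\xi$ and $\xi'$, since it contains neither of them. In both cases,

$$|F_i(\xi)-F_i(\xi')|\ge h_k/4.$$

Every direction recurs with period $n-1$, and $h_k=4^{-\beta k-o(k)}$. So for each $\alpha<1/\beta$, the preimage under $F_i|_Y$ of an interval of length $\delta\le1$ has diameter at most $C_\alpha\delta^\alpha$. By (18), every Borel set $Z\subset\mathbb R^n$ of diameter $\delta\le\frac12$ satisfies

$$|E\cap\{u\in Z\}|\le C_\alpha\,\delta^{1+(n-1)\alpha}.$$

Since $|E|>0$, the mass distribution principle [9] shows that every Borel set carrying $\mu_u$ has dimension at least $1+(n-1)/\beta=d_s$. ∎

With $K=I$ and $f=u$, each of these images is a stationary solution of (14) with zero residual. The exponents in Corollary 5.3 are therefore optimal as well.

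## 7 Conclusions and Open Questions

For the isotropic total variation on a cube, a common integrable subgradient restricts the colors of an image as well as its edges. With at least $n$ channels, the largest possible dimension of the histogram decreases linearly from $(n+1)/2$ to $1$ as the subgradient gains one derivative. At the endpoint $p\in BV$, the channels are piecewise contrast changes of the gray value. Three questions remain open.

- Theorem 6.2 uses $n$ channels. For $1<M<n$, we have not determined whether $\min\{M,d_s\}$ is attained.
- Example 2 shows that the bounds fail for the $\ell^1$-anisotropic total variation. It would be interesting to know how the exponent depends on the modulus of convexity of the underlying norm.
- Inequality (11) holds for each iterate with equal weights, but its right-hand side depends on that iterate and its subgradient. Estimates for these quantities along the iteration would show how quickly the palette can grow for noisy data.

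## References

[1] G. Alberti, S. Bianchini and L. Caravenna, *Eulerian, Lagrangian and Broad continuous solutions to a balance law with non-convex flux I*, J. Differential Equations 261 (2016), 4298–4337.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] A. Buades, J. L. Lisani and J.-M. Morel, *Dimensionality of color space in natural images*, J. Opt. Soc. Am. A 28 (2011).

[4] V. Caselles, B. Coll and J.-M. Morel, *Geometry and color in natural images*, J. Math. Imaging Vision 16 (2002).

[5] A. Chambolle, V. Duval, G. Peyré and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, arXiv:1602.00087.

[6] A. Chambolle, M. Goldman and M. Novaga, *Fine properties of the subdifferential for a class of one-homogeneous functionals*, arXiv:1210.8168.

[7] Y. De Castro, V. Duval and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709.

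[8] G. De Philippis and A. Pigati, *Michael–Simon inequality for anisotropic energies close to the area via multilinear Kakeya-type bounds*, arXiv:2601.10647.

[9] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, 1990.

[10] S. N. Kruzhkov, *First order quasilinear equations in several independent variables*, Math. USSR-Sb. 10 (1970), 217–243.

[11] J. H. Michael and L. M. Simon, *Sobolev and mean-value inequalities on generalized submanifolds of $\mathbb R^n$*, Comm. Pure Appl. Math. 26 (1973), 361–379.

[12] M. Moeller, E.-M. Brinkmann, M. Burger and T. Seybold, *Color Bregman TV*, arXiv:1310.3146.

[13] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.

[14] J. Rasch, E.-M. Brinkmann and M. Burger, *Joint reconstruction via coupled Bregman iterations with applications to PET-MR imaging*, arXiv:1704.06073.

[15] D. Serre, *Divergence-free positive symmetric tensors and fluid dynamics*, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018); arXiv:1705.00331.

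[16] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514–517.
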